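# The Price of Keeping Only *k* Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill learning, finite reference priors and input selection for noisy channels share one optimization problem: keep $k$ of $n$ distributions so that a sample is as informative as possible about which one produced it. Its approximability has been open. We settle it by extending the KL-radius description of empowerment to a budget of $k$ skills. Let $\kappa=\mathbb E[\xi\log\xi]\approx0.5734$ nats (0.83 bits), where $\xi\sim\mathrm{Poisson}(1)$. Randomized polynomial time suffices to come within $\kappa+\eta$ of the optimum, and within a factor $1-(\kappa+o(1))/\log k$. Improving $\kappa$ in either guarantee is NP-hard. The problem therefore has an approximation scheme, whose running time must be doubly exponential in $1/\varepsilon$ under the randomized exponential time hypothesis.

## 1 Introduction

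A sailor with room for ten signal flags should pack the ten that are easiest to tell apart in fog. The choice cannot be made flag by flag, because a flag is only useful if it differs from the others on board. An agent that keeps $k$ skills faces the same choice. So does a statistician who represents a prior by $k$ models.

With no budget, the maximal mutual information is the solution of a convex problem. Ji, Myers, Levine and Eysenbach [1] use this to describe **empowerment** geometrically, as the radius of the smallest KL ball that contains every reachable state distribution. A budget destroys the convexity. Egger et al. [2] call the budgeted problem long-standing, show that its objective is not submodular, and propose a clustering heuristic. They leave open how well it can be solved efficiently.

**A Budget Clips the Geometry.** A skill used with probability $p$ has a log-likelihood ratio of at most $\log(1/p)$ against the skill mixture. We build this cap into the divergence. The radius in the clipped divergence is a convex problem, and it determines the value of the best $k$ equally likely skills up to $\kappa$ nats (Theorem 4.1). The resulting algorithms achieve an additive error of $\kappa+\eta$ (Theorem 4.2) and a vanishing relative error, even when the optimum is tiny (Theorem 4.3).

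**The Remaining Loss Is Computational.** No efficient algorithm replaces $\kappa$ by a smaller constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.4). This holds whether the prior is learned or uniform.

## 2 Related Work

**Choosing a Few Distributions.** Skill-learning methods maximize mutual information over finitely many skills, with a learned [3] or uniform [4] prior. Deep reference priors do the same over finitely many models [5]. In communications, Mezghani et al. [6] replace the objective by tractable surrogates. Egger et al. [2] bound the capacity lost by a given subset, but do not guarantee that their algorithm finds a good one. We know of no earlier polynomial-time algorithm for this problem with a proved constant additive error or constant ratio. Barman and Fawzi [7] obtain a tight $1-1/e$ ratio for a different objective, the probability of decoding correctly.

**Radius Formulas.** That capacity equals a KL radius is classical [8]. Its use for skills is due to Eysenbach et al. [9] and Ji et al. [1], and it is our starting point. The latter also show by example that a uniform prior over finitely many skills can be suboptimal. Theorem 4.1 bounds this loss. Our divergence caps the critic in the variational formula of [10]. Clipped critics also appear in mutual information estimation [11].

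**Poisson Rounding and Hardness.** The closest technique is the decoupling inequality of Makarychev and Sviridenko [12]. It compares a sum of independent variables to a Poisson(1) multiple of a dependent sum, and for the function $t\log t$ it already yields the constant $\kappa$. Our Lemma C.1 is a variant that works against an explicit relaxation and charges nothing for the deterministic part of the sum. This last property is what gives relative error.

Water-filling relaxations similar to ours are used for determinant maximization [13]. Sharp thresholds derived from Feige's theorem [14] are known for minimum entropy set cover [15] and concave coverage [16]. Our reduction must also handle arbitrary prior weights.

## 3 Preliminaries

### 3.1 The Selection Problem

The input consists of rational distributions $P_1,\dots,P_n$ on a finite set $\mathcal Y$ and an integer $k\ge2$ in unary. Its length is $N$. Logarithms are natural, and $f(t)=t\log t$ with $f(0)=0$.

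A *selection* is a list of at most $k$ pairs $(i_j,p_j)$, with positive weights $p_j$ summing to one. Its value is the mutual information between the index $j\sim p$ and an outcome drawn from $P_{i_j}$:

$$I=\sum_{y}\Big[\sum_jp_jf\big(P_{i_j}(y)\big)-f\Big(\sum_jp_jP_{i_j}(y)\Big)\Big].\tag{1}$$

**Definition 3.1 (Three selection problems).** $C_k$ is the maximum of $I$ over all selections. $U_k$ is the maximum when every weight is $1/k$. For $k\le n$, $U_k^{\ne}$ is the maximum when, in addition, the $i_j$ are distinct.

Thus $U_k^{\ne}\le U_k\le C_k\le\log k$. The problem of [2] is $C_k$.

### 3.2 The Clipped Divergence

**Definition 3.2.** For $0<p\le1$, $w,h\ge0$ and $q\in[0,1]^{\mathcal Y}$, let

$$\beta_p(w,h)=\sup_{\theta\le\log(1/p)}\{\theta w-h(e^\theta-1)\},\qquad D_p(P\|q)=\sum_y\beta_p\big(P(y),q(y)\big).$$

The center $q$ need not sum to one. The function $\beta_p$ is nonnegative, continuous, jointly convex and nonincreasing in $p$. For normalized $q$, $D_p$ increases to the KL divergence as $p\to0$.

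**Notation convention.** We write $\varepsilon_k$ for any quantity of the form $\kappa/\log k+O(\log\log k/\log^2k)$, with an absolute implied constant. Randomized algorithms succeed with probability at least $2/3$.

## 4 The Geometry of a Skill Budget

Our results come in three steps:

- Section 4.1: the value of the best $k$ skills is approximately a radius.
- Section 4.2: sampling from the dual of this radius finds nearly optimal skills.
- Section 4.3: the loss from sampling is unavoidable.

### 4.1 The Clipped Radius

**Intuition.** The KL radius gives credit for differences that only a very large skill set could express. Clipping removes that credit. The minimax dual of the clipped radius is a distribution over candidates, from which we draw $k$ times. If this distribution is uniform on $k$ perfectly distinguishable skills, the multiplicities are roughly Poisson(1), and the repeats cost about $\kappa$ nats. The theorem says that no instance is worse.

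**Theorem 4.1 (The clipped radius determines the value of $k$ skills).** *Let $R_k=\min_q\max_iD_{1/k}(P_i\|q)$. Then*

$$\max\{R_k-\kappa,\ (1-\varepsilon_k)R_k\}\le U_k\le R_k.$$

*For $k\ge3$ we also have $C_k\le\big(1+\frac1{e(\log k-1)}\big)R_k$. Consequently,*

$$U_k\ge\Big(1-\frac{\kappa+1/e+o(1)}{\log k}\Big)C_k.$$

The proof is in Appendix D. The theorem applies to every finite MDP, by taking the $P_i$ to be the vertices of its occupancy polytope. Learning the prior over $k$ skills therefore gains only an $O(1/\log k)$ fraction of the objective, uniformly over MDPs.

### 4.2 From the Radius to an Algorithm

To handle learned priors, we let the relaxation choose a weight $p$ along with each candidate, and measure that candidate with $D_p$.

**Theorem 4.2 (Additive error).** *For each of $C_k$, $U_k$ and $U_k^{\ne}$, a randomized algorithm running in time $\mathrm{poly}(N,1/\eta)$ finds a feasible selection within $\kappa+\eta$ of the optimum.*

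This says nothing when the optimum is below $\kappa$. However, we can charge the loss $\kappa$ only to outcomes with likelihood ratio at least $k^{1-o(1)}$. Each unit of such probability mass is worth about $\log k$ nats, which leads to a relative guarantee.

**Theorem 4.3 (Relative error).** *For $C_k$ and $U_k$, a randomized algorithm running in time $\mathrm{poly}(N)$ achieves at least $1-\varepsilon_k$ times the optimum. Hence a factor $1-\varepsilon$ is achievable for all $k$ in time $N^{\exp((\kappa+o(1))/\varepsilon)}$, where $o(1)\to0$ as $\varepsilon\to0$.*

Both theorems are proved in Appendix D.

### 4.3 Can an Efficient Algorithm Do Better?

**Theorem 4.4 (The constant $\kappa$ is optimal).** *For every $\eta>0$, it is NP-hard to distinguish instances with $U_k^{\ne}=\log k$ from instances with $C_k\le\log k-\kappa+\eta$. Consequently, for all three problems:*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves additive error $\kappa-\eta$, or ratio $1-(\kappa-\eta)/\log k$ for all large $k$.*
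2. *Under the randomized exponential time hypothesis, no approximation scheme runs in time $N^{\exp(o(1/\varepsilon))}$.*

The proof is in Appendix E. It uses the same tool as the algorithms: entropy is an integral of a Laplace transform. For the algorithms, independent sampling keeps this transform below a Poisson transform. For hardness, the absence of a good cover keeps it almost above one.

## 5 Discussion, Limitations, and Future Work

The radius description of empowerment survives a skill budget once the divergence is clipped. The clipped radius is computable, and its error $\kappa$ is the exact threshold for efficient approximation.

**Limitations and Future Work.** The algorithms need an explicit list of candidates. An MDP can have exponentially many occupancy vertices, so Theorem 4.1 applies to it but the running times need not be polynomial in its size. The constant in the relative guarantee is sharp only as $k\to\infty$, and we do not prove that guarantee for $U_k^{\ne}$. We also do not claim that the bound on $U_k/C_k$ is tight.

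## Appendix A. Preliminaries for Proofs

For $a\ge0$ and $h>0$, set

$$B(a,h)=a\log(a/h)-a+h,\qquad B_+(a,h)=B(a,h)\,\mathbf 1\{a>h\}.$$

We use the elementary facts

$$f(a)=a\log h+a-h+B(a,h),\qquad \frac{(a-h)^2}{2\max(a,h)}\le B(a,h)\le\frac{(a-h)^2}{h}.\tag{2}$$

Evaluating the supremum in Definition 3.2 gives

$$\beta_p(w,h)=B(w,h)-B_+(w,h/p).\tag{3}$$

**Fact A.1 (Laplace comparison).** *If $S,S'\ge0$ have equal means and finite variances, then*

$$\mathbb Ef(S)-\mathbb Ef(S')=\int_0^\infty\big(\mathbb Ee^{-sS}-\mathbb Ee^{-sS'}\big)\frac{ds}{s^2}.$$

This follows by Fubini from the standard identity $f(t)=\int_0^\infty[e^{-st}-1+t(1-e^{-s})]s^{-2}ds$. Both sides of the identity vanish at $t=0,1$ and have second derivative $1/t$.

**Fact A.2 (Concave maximization [17]).** *Suppose a concave function on an explicit rational polytope has a known bound and can be evaluated to any precision in polynomial time. Then it can be maximized to within $2^{-b}$ in time polynomial in $b$ and the input length.*

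**Fact A.3 (Feige [14, §5]; see also [18]).** *For every $\epsilon>0$, given subsets of $\mathcal Y$ that all have size $|\mathcal Y|/k$, it is NP-hard to distinguish two cases:*

- *some $k$ of the sets partition $\mathcal Y$;*
- *every $k$ of the sets cover at most a $1-1/e+\epsilon$ fraction of $\mathcal Y$.*

## Appendix B. The Relaxation

A *profile* is a finite family of numbers $x_{i,p}\ge0$, indexed by candidates $i$ and weights $p\in(0,1]$, with $\sum x_{i,p}\,p=1$. Every selection defines a profile by counting its pairs. Put

$$V(x)=\min_q\sum_{i,p}x_{i,p}\,p\,D_p(P_i\|q).$$

The minimum separates over outcomes, so $V=\sum_yV_y$. Fix $y$, and write $w_i=P_i(y)$ and $m=\sum x_{i,p}\,p\,w_i\le1$. By (3),

$$V_y=\sum x_{i,p}\,p\,f(w_i)-L_y,\qquad L_y=\sup_{h>0}\Big\{m\log h+m-h+\sum x_{i,p}B_+(pw_i,h)\Big\}.\tag{4}$$

The expression in braces has derivative $h^{-1}\sum x_{i,p}\min(pw_i,h)-1$. This is nonincreasing in $h$ and negative for $h>m$. So an optimal $h=q(y)$ lies in $[0,m]$, and it can be found by sorting the numbers $pw_i$.

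As a minimum of linear functions, $V$ is concave. Taking $q=0$ shows that $0\le V\le\max\log(1/p)$. Thus Fact A.2 applies to $V$.

**Lemma B.1.** *A selection with profile $x$ has $I\le V(x)$.*

*Proof.* The function $B_+(\cdot,h)$ is convex and vanishes at zero, so it is superadditive. With $m=\sum_jp_jw_{i_j}$ we obtain

$$B(m,h)\ge B_+(m,h)\ge\sum_jB_+(p_jw_{i_j},h).$$

By (2), $f(m)\ge L_y$. Now compare (1) with (4). ∎

**Lemma B.2.** *If $p\le p'<1/e$, then*

$$D_p\le\Big(1+\frac{\log(p'/p)}{\log(1/p')-1}\Big)D_{p'}.$$

*Proof.* If $w\le h/p'$, then $\beta_p(w,h)=\beta_{p'}(w,h)$. Otherwise, taking $\theta=\log(1/p')$ shows $\beta_{p'}\ge w(\log(1/p')-1)$. Lowering any admissible $\theta$ to at most this value shows $\beta_p\le\beta_{p'}+w\log(p'/p)$. ∎

## Appendix C. Independent Rounding

**Lemma C.1 (Poisson comparison).** *Let $X_j\ge0$ be finitely many independent, finitely valued random variables. Let $u\ge0$, $v=\sum_j\mathbb EX_j$ and $m=u+v$. Then*

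$$\mathbb Ef\Big(u+\sum_jX_j\Big)\le\sup_{h>0}\Big\{m\log h+m-h+\sum_j\mathbb EB_+(X_j,h)\Big\}+\kappa v.$$

*Proof.* Assume first that $u>0$. For $a>0$ let $\nu(a)=\sum_j\Pr(X_j=a)$. By continuity there is $h\in[u,m]$ with

$$u+\sum_a\nu(a)\min(a,h)=h.$$

This equation says that the following probabilities sum to one, so they define a random variable $W$ with a mark:

- $W=a$, marked, with probability $\nu(a)$, for each $a>h$;
- $W=h$, marked, with probability $\sum_{a\le h}\nu(a)a/h$;
- $W=h$, unmarked, with probability $u/h$.

Then $\mathbb EW=m$ and $\mathbb E[W;\text{marked}]=v$. Let $\xi\sim\mathrm{Poisson}(1)$ be independent of $W$ and its mark. Set $S'=\xi W$ if $W$ is marked, and $S'=W$ otherwise. Let $S=u+\sum_jX_j$, which has the same mean as $S'$.

Independence and $1-t\le e^{-t}$ give

$$\mathbb Ee^{-sS}\le\exp\Big(-su-\sum_a\nu(a)(1-e^{-sa})\Big).$$

For $a\le h$, concavity gives $1-e^{-sa}\ge(a/h)(1-e^{-sh})$. The exponent is therefore at most $\mathbb E\Psi$, where $\Psi=-(1-e^{-sW})$ if $W$ is marked and $\Psi=-sW$ otherwise. By Jensen's inequality,

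$$\mathbb Ee^{-sS}\le\mathbb Ee^{\Psi}=\mathbb Ee^{-sS'}.$$

Fact A.1 now yields $\mathbb Ef(S)\le\mathbb Ef(S')=\mathbb Ef(W)+\kappa v$. By (2),

$$\mathbb Ef(W)=m\log h+m-h+\sum_a\nu(a)B_+(a,h),$$

which proves the claim for $u>0$.

Since $h\le u+v$, the last expression exceeds the supremum for $u=0$ by at most $u(1+\log(u+v))$. Letting $u\downarrow0$ covers the remaining case. ∎

Now suppose that several *slots* independently draw pairs $(i_j,p_j)$, where a slot may also draw nothing. Let $x_{i,p}$ be the expected number of slots that draw $(i,p)$, and assume that $x$ is a profile. Let $F$ be expression (1) for the drawn pairs, whether or not their weights sum to one.

**Lemma C.2 (Additive rounding).** $\mathbb EF\ge V(x)-\kappa$.

*Proof.* For each $y$, apply Lemma C.1 with $u=0$ and $X_j=p_jP_{i_j}(y)$. By (4), the $y$-th term of $\mathbb EF$ is at least $V_y-\kappa m$. The values of $m$ sum to one over $y$. ∎

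**Lemma C.3 (Relative rounding).** *Suppose that the weights are deterministic, sum to one and are at most $\rho$. If $8\le\Lambda\le1/\rho$, then*

$$\mathbb EI\ge\Big(1-\frac{\kappa}{\log\Lambda-1}-4\rho\Lambda\Big)V(x).$$

*Proof.* Fix $y$, and let $h\in[0,m]$ be optimal. Write $w_j=P_{i_j}(y)$ for the random value in slot $j$, so that $V_y=\sum_jp_j\,\mathbb E\beta_{p_j}(w_j,h)$. Split each contribution into a large and a small part:

$$X_j=p_jw_j\mathbf 1\{w_j>\Lambda h\},\qquad T_j=p_jw_j\mathbf 1\{w_j\le\Lambda h\}.$$

Let $X=\sum X_j$, $T=\sum T_j$, $v=\mathbb EX$ and $u=\mathbb ET$. Then $u+v=m$.

*Step 1: large values are valuable.* For $w>\Lambda h$, the choice $\theta=\log\Lambda$ gives $\beta_{p_j}(w,h)\ge w(\log\Lambda-1)$. Hence

$$v\le\frac{V_y}{\log\Lambda-1}\le V_y.\tag{5}$$

*Step 2: small values concentrate.* For every $w\ge0$,

$$\big(w\mathbf 1\{w\le\Lambda h\}-h\big)^2\le2\Lambda h\,\beta_{p_j}(w,h).$$

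For $w\le\Lambda h$ this follows from (2) and (3). For larger $w$, Step 1 gives $\beta_{p_j}\ge h$. Summing over the independent slots yields $\operatorname{Var}T\le2\rho\Lambda hV_y$. Since $T_j\le\rho\Lambda h$, we also have $\operatorname{Var}T\le\rho\Lambda hu$.

If $u\ge h/2$, use the first bound. If $u<h/2$, then $v\ge h/2$, and we use the second bound with (5). In both cases,

$$\operatorname{Var}T/u\le4\rho\Lambda V_y.\tag{6}$$

When $u=0$ we have $T=0$, and we read the left side as zero.

*Step 3: separate the parts.* Since $T_jX_j=0$,

$$\mathbb Ee^{-s(T_j+X_j)}=\mathbb Ee^{-sT_j}+\mathbb Ee^{-sX_j}-1\le\mathbb Ee^{-sT_j}\,\mathbb Ee^{-sX_j}.$$

Let $T'$ be a copy of $T$ that is independent of $X$. By Fact A.1, $\mathbb Ef(T+X)\le\mathbb Ef(T'+X)$. Expand $f$ around $u+X\ge u$ using (2). The linear term has mean zero, so

$$\mathbb Ef(T+X)\le\mathbb Ef(u+X)+\operatorname{Var}T/u.$$

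Lemma C.1 gives $\mathbb Ef(u+X)\le L_y+\kappa v$, because discarding the small values only removes nonnegative terms from (4). The $y$-th term of $\mathbb EI$ is therefore at least $V_y-\kappa v-\operatorname{Var}T/u$. Insert (5) and (6), and sum over $y$. ∎

## Appendix D. Proofs of the Upper Bounds

Two observations are used repeatedly.

*Repetition.* Suppose a random feasible selection has $\mathbb EI\ge\mathrm{OPT}-a$. Since $I\le\mathrm{OPT}$, Markov's inequality gives $I\ge\mathrm{OPT}-a-b$ with probability at least $b/(a+b)$. We repeat and keep the best selection.

*Precision.* If the $P_i$ are not all equal, Pinsker's inequality gives $U_k\ge2^{-O(N)}$. So Fact A.2 also provides relative accuracy $1/k$ in polynomial time.

### D.1 Proof of Theorem 4.1

Consider profiles supported on $p=1/k$. The function $\sum_ix_iD_{1/k}(P_i\|q)/k$ is linear in $x$, and convex and continuous in $q$. By the minimax theorem, $\max_xV(x)=R_k$. Lemma B.1 then gives $U_k\le R_k$.

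Let $k$ slots of weight $1/k$ draw independently from $x/k$, for an optimal $x$. Lemma C.2 gives $\mathbb EI\ge R_k-\kappa$. For large $k$, Lemma C.3 with $\rho=1/k$ and $\Lambda=k/\log^2k$ gives $\mathbb EI\ge(1-\varepsilon_k)R_k$.

Finally, let $q$ be the center that attains $R_k$. For any selection, Lemmas B.1 and B.2 and monotonicity in $p$ give

$$I\le\sum_jp_jD_{p_j}(P_{i_j}\|q)\le R_k\Big(1+\frac{\sum_jp_j\log^+\frac1{kp_j}}{\log k-1}\Big).$$

The numerator has at most $k$ terms, and each is at most $1/(ek)$. ∎

With repetition, this sampling procedure also proves Theorem 4.2 and the first claim of Theorem 4.3 for $U_k$.

### D.2 Discretizing a Learned Prior

For $0<\eta_0<1$, let $Q=\lceil k/\eta_0\rceil$. Let $\mathcal X$ be the polytope of profiles with weights in $\{1/Q,2/Q,\dots,1\}$ and $\sum x_{i,p}\le k$. We claim that

$$\max_{\mathcal X}V\ge(1-\eta_0)C_k.\tag{7}$$

Take an optimal selection, and replace each $p_j$ by $\lceil(1-\eta_0)Qp_j\rceil/Q$. The new weights sum to at most one, and we add the remainder to any one of them. The resulting prior is a mixture that puts weight $1-\eta_0$ on the old prior. Mutual information is nonnegative and concave in the prior, so its value is at least $(1-\eta_0)C_k$. Lemma B.1 gives (7).

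### D.3 Proof of Theorem 4.2

**Learned prior.** Assume $\eta\le1$, and take $\eta_0=\eta/(3\log k)$. By (7) and Fact A.2, we can compute $x\in\mathcal X$ with $V(x)\ge C_k-2\eta/3$.

Let each of $k$ slots draw $(i,p)$ with probability $x_{i,p}/k$, and nothing with the remaining probability. The total weight $M$ satisfies $\mathbb EM=1$ and $M\le k$. If $M>0$, divide the weights by $M$, and let $I$ be the value of the resulting selection. From (1), $MI=F+f(M)$, where both sides are zero if $M=0$. Lemma C.2 and Jensen's inequality give

$$\mathbb E[MI]\ge V(x)-\kappa.$$

Let $c=V(x)-\kappa-\eta/3\ge C_k-\kappa-\eta$. If $c\le0$, any selection suffices. Otherwise $\mathbb E[M(I-c)]\ge\eta/3$ and $M(I-c)\le k\log k$. So a draw has $M>0$ and $I>c$ with probability at least $\eta/(3k\log k)$, and polynomially many draws suffice.

**Distinct candidates.** Maximize $V$ over profiles with $p=1/k$ and $x_i\le1$. By Lemma B.1, the maximum is at least $U_k^{\ne}$.

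Give each candidate its own slot, which draws $(i,1/k)$ with probability $x_i$. Write $G(x)=\mathbb EF$. Lemma C.2 gives $G(x)\ge V(x)-\kappa$.

Since $f$ is convex, $F$ is a submodular function of the drawn set. Hence $G$ is convex along every direction $e_i-e_{i'}$, and pipage rounding [19] applies. Choose two fractional coordinates, and move along their difference to one of the two endpoints in $[0,1]^n$, with probabilities that preserve the mean. This does not decrease $\mathbb EG$. After at most $n$ moves we have $k$ distinct candidates, for which $G=I$. Repetition completes the proof. ∎

### D.4 Proof of Theorem 4.3

It remains to treat $C_k$ for large $k$. Take $\eta_0=1/k$, and compute $x\in\mathcal X$ with $V(x)\ge(1-2/k)C_k$. We regroup $x$ so that its weights are small and deterministic.

Set $\delta=1/\log k$ and $\rho=1/(\delta k)$. For each weight $p$, let $\tau(p)$ be the smallest number of the form $\rho(1+\delta)^{-\ell}$, with integer $\ell\ge0$, that is at least $(1+3\delta)p$. If there is none, let $\tau(p)=\rho$. Then

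$$\tau(p)\le\min\{\rho,(1+5\delta)p\},\qquad\frac p{\tau(p)}\le\frac1{1+3\delta}+\frac p\rho.$$

Since $p\ge1/k^2$, the function $\tau$ takes $O(\log^2k)$ values.

For each value $\tau$, let $m_\tau=\sum_{i}\sum_{p:\tau(p)=\tau}x_{i,p}\,p$. If $m_\tau>0$, create $\lceil m_\tau/\tau\rceil$ slots that share the weight $m_\tau$ equally. Each of them draws candidate $i$ with probability $\sum_{p:\tau(p)=\tau}x_{i,p}\,p/m_\tau$. For large $k$, the total number of slots is at most

$$\frac k{1+3\delta}+\delta k+O(\log^2k)\le k.$$

Let $x'$ be the new profile. Mass that had weight $p$ now has weight at most $\tau(p)$. Monotonicity in $p$ and Lemma B.2 therefore give

$$V(x')\ge\frac{V(x)}{1+5\delta/(\log(1/\rho)-1)}=\big(1-O(\log^{-2}k)\big)V(x).$$

Lemma C.3 with $\Lambda=k/\log^3k$ yields $\mathbb EI\ge(1-\varepsilon_k)C_k$. Repetition with $b=C_k/k$ proves the first claim.

For the approximation scheme, use this algorithm (or that of D.1 for $U_k$) whenever $\varepsilon_k\le\varepsilon$. Otherwise $k\le\exp((\kappa+o(1))/\varepsilon)$. In that case, enumerate all $n^k$ lists of candidates, and for $C_k$ optimize the weights of each list by Fact A.2. ∎

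## Appendix E. Proof of Theorem 4.4

Take an instance $A_1,\dots,A_n$ of Fact A.3 with $\epsilon<1/e$. Check by linear programming whether some distribution over the sets covers every element with probability at least $1/k$. One exists in the YES case. If none exists, output two identical distributions with $k=2$, for which $C_k=0<\log k-\kappa$.

Otherwise, let $P_i$ be uniform on $A_i$. In the YES case the partition gives $U_k^{\ne}=\log k$. Assume from now on that we are in the NO case.

*Step 1: small subfamilies cover little.* Suppose that $\ell\le k$ sets leave a fraction $u$ of $\mathcal Y$ uncovered. Add $k-\ell$ independent sets from the distribution above. The expected uncovered fraction is at most $ue^{-(k-\ell)/k}$, and it must be at least $1/e-\epsilon$. Hence

$$u\ge(1-e\epsilon)\,e^{-\ell/k}.\tag{8}$$

*Step 2: a bound on the Laplace transform.* Fix any selection, padded to length $k$ with zero weights. For a uniformly random $y\in\mathcal Y$, put

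$$S=\sum_jkp_j\mathbf 1\{y\in A_{i_j}\}.$$

Then $\mathbb ES=1$, and (1) becomes $I=\log k-\mathbb Ef(S)$.

Fix $s>0$. Form a random subfamily $\mathcal R$ by keeping index $j$ independently with probability $1-e^{-skp_j}$. An element $y$ is uncovered with probability exactly $e^{-sS(y)}$. By concavity, $\mathbb E|\mathcal R|/k\le1-e^{-s}$. So (8) and Jensen's inequality give

$$\mathbb Ee^{-sS}\ge(1-e\epsilon)\,e^{-(1-e^{-s})}\ge\mathbb Ee^{-s\xi}-e\epsilon.$$

*Step 3: integrate.* For small $s$ we use a different bound. Jensen's inequality gives $\mathbb Ee^{-sS}\ge e^{-s}$. Taylor's theorem and $\operatorname{Var}\xi=1$ give $\mathbb Ee^{-s\xi}\le e^{-s}+s^2/2$. Splitting the integral in Fact A.1 at $s_0=\sqrt{2e\epsilon}$, we obtain

$$\mathbb Ef(S)-\kappa\ge-\frac{s_0}2-\frac{e\epsilon}{s_0}=-\sqrt{2e\epsilon}.$$

Thus $C_k\le\log k-\kappa+\sqrt{2e\epsilon}$. Choosing $\epsilon$ small proves the main claim.

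*Consequences.* For claim 1, apply the main claim with $\eta/2$. Either guarantee would separate the two cases, and instances with bounded $k$ can be decided by enumeration.

For claim 2, fix the gap at $\kappa/2$. A 3-SAT formula of size $r$ reduces to an instance with $k\le N=r^{O(1)}$. Running the scheme with $\varepsilon=\kappa/(3\log N)$ separates the two cases in time $N^{N^{o(1)}}=2^{r^{o(1)}}$, contradicting the hypothesis. ∎
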